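# What a Loss Reveals: Minimax Rates for Flagging from Labels, Losses, and Pass/Fail Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliability score for a fixed predictor $g$ can be trained on the labels $Y$, on the realized losses $Z=|Y-g(X)|$, or on the bits $\mathbf 1\{Z>\tau\}$. The Locus score of Barreto et al. uses the losses. We determine what this choice costs when $g$ is arbitrary, the labels lie in $\mathbb R^p$, and the label density is $\beta$-smooth in a $d$-dimensional input.

With labels, the minimax flagging regret is of order $n^{-\beta/(2\beta+d)}$. With losses, the exponent is capped at $p/(4p-4)$. With bits, it is capped at $(p+1)/(4p+2)$. The bounds match up to constants, apart from a factor $\sqrt{\log n}$ exactly at each transition.

Thus, discarding the sign of a scalar error, or the direction of a planar error, costs nothing in rate, however rough the predictor is. This fails from three outputs on. Discarding the size of the error can be costly in every dimension. Our estimator is a family of ridge regressions. Used inside Locus, it retains distribution-free marginal validity and has optimal conditional coverage error up to a logarithm.

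## 1 Introduction

Deciding which predictions to trust is a second learning problem, posed after the predictor has been fixed. Locus [1] addresses it by replacing each calibration label with the loss that the predictor incurred. It fits a conditional distribution to these losses and calibrates an upper quantile $U_\alpha(x)$. A prediction is accepted when $U_\alpha(x)$ is at most a tolerance $\tau$.

This replacement makes the response one-dimensional, but it gives up two things. The first is the direction of the error. The second is regularity. The law of $Y\mid X=x$ may vary smoothly with $x$, but the law of the loss jumps wherever $g$ does, and the random forests used in [1] have very many jumps. With labels the jumps are harmless, since one can smooth the label distribution and subtract $g(x)$ afterwards. With losses this route is closed. We therefore ask:

> *Can one learn where a predictor fails as quickly from its losses as from the labels? Is the full loss more useful than a record of whether it exceeded the tolerance?*

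Formally, let $\mathcal X=[0,1)^d$, let $\mathcal Y$ be the closed unit ball of $\mathbb R^p$, and let $g:\mathcal X\to\mathcal Y$ be any Borel function. With $|\cdot|$ the Euclidean norm, write
$$Z=|Y-g(X)|,\qquad S(z\mid x)=\mathbb P(Z>z\mid X=x).$$
Squared error is covered by a change of scale. Fix $\tau,\alpha\in(0,1)$. The oracle rule of [1, Theorem 4] accepts on $A^\star=\{x:S(\tau\mid x)\le\alpha\}$. The **regret** of an acceptance region $A$ is
$$\mathcal E(A)=\mathbb E_X\big[\,|S(\tau\mid X)-\alpha|\;\mathbf 1\{X\in A\triangle A^\star\}\big].$$
It is the excess of $\mathbb P(Z>\tau,X\in A)-\alpha\,\mathbb P(X\in A)$ over its minimum.

**Our approach: one regression per loss frequency.** For scalar labels the cosine does not notice the missing sign:
$$\mathbb E[\cos jZ\mid X=x]=\mathbb E[\cos jY\mid x]\cos jg(x)+\mathbb E[\sin jY\mid x]\sin jg(x).$$
On the right, the unknown factors are smooth and the rough factors are known. Each frequency $j$ thus poses a smooth regression problem with two unknown functions.

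In dimension $p$, frequency $j$ involves about $j^{p-1}$ unknown functions, and it enters $S(\tau\mid x)$ with weight $1/j$. The resulting variance series $\sum_j j^{p-3}$ grows polynomially exactly when $p\ge3$.

### 1.1 Novelty and Contributions

Put
$$s=\frac{\beta}{2\beta+d},\qquad \kappa_{\rm loss}=\frac{p}{4p-4},\qquad \kappa_{\rm bit}=\frac{p+1}{4p+2},$$
with $\kappa_{\rm loss}=\infty$ for $p=1$.

- **Minimax rates for three kinds of feedback** (Theorem 3). Uniformly over predictors, the optimal regret is as follows.

  | Feedback | Regret | Same exponent as labels iff |
  |---|---|---|
  | labels $Y_i$ | $n^{-s}$ | always |
  | losses $Z_i$ | $n^{-\min(s,\kappa_{\rm loss})}$ | $2\beta(p-2)\le pd$ |
  | bits $\mathbf 1\{Z_i>\tau\}$ | $n^{-\min(s,\kappa_{\rm bit})}$ | $2\beta p\le(p+1)d$ |

  Since $\kappa_{\rm loss}>\kappa_{\rm bit}$, losses are polynomially better than bits whenever labels are. This is so even though the target involves a single tolerance.

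- **An optimal loss engine for arbitrary predictors** (Theorem 1). It needs no regularity of $g$, no smoothness of the density in $y$, and no lower bound on any density.

- **Optimal conditional coverage for the calibrated score** (Theorem 2 and Corollary 4). Up to a logarithm, Locus with this engine is minimax among all scores built from losses.

- **The engine must look at the prediction** (Proposition 5). A rule fitted to the pairs $(X_i,Z_i)$ without access to $g$, like the engines in the experiments of [1], has no rate that is uniform in $g$.

### 1.2 Relation to Other Work

**Conditional coverage from a model of the score.** Calibration through probability integral transforms appears in [2], and [1] applies it to losses. The conditional guarantee in [1] assumes a consistent loss model and gives no rate. Plassier et al. [3] bound conditional coverage error by the error of an estimated score quantile. Laplante [4] obtains rates when the conditional density of the score is smooth. Conrad et al. [5] analyze localized conformal prediction and verify their conditions for residuals about the true mean. We assume smoothness only of the label law, so the score law may be discontinuous in $x$ everywhere. With labels, the exponent $s$ is classical [6]; see [7] for distributional regression and [8] for a minimax theory of conformal highest-density sets.

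**Selective prediction and loss prediction.** The oracle $A^\star$ is a form of Chow's rule [9]. Bai and Jin [10] give distribution-free risk control for selected predictions. Gollakota et al. [11] study loss predictors that may see the prediction, and relate them to multicalibration. We are not aware of an earlier minimax comparison of labels, losses and bits.

**Tomography and censored data.** The law of $|Y-a|$ is a spherical Radon transform of the law of $Y$. Statistical tomography and random-coefficient regression [12, 13] recover a smooth density under conditions on the design. Here the design is generated by an arbitrary $g$, and the density need not be identifiable.

The exponent $\kappa_{\rm bit}$ is familiar. It equals the current-status exponent $1/3$ for $p=1$ [14], and it corresponds to the entropy of convex hulls of half-space indicators [15]. To our knowledge, the exponent $\kappa_{\rm loss}$ and the equivalence in rate of losses and labels for $p\le2$ are new.

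**Tools.** Including the test input in a ridge regression is due to Vovk [16] and Azoury and Warmuth [17]. We analyze it through the effective dimension [18], and we use the standard median-of-blocks device. Our lower bounds use the information inequality of [19, 20].

## 2 Methodology

Write $\langle v\rangle=1+|v|$.

**Assumption 1.** The law of $(X,Y)$ belongs to the class $\mathcal P$ defined by the following conditions, where $f(y\mid x)$ is a real square-integrable function on $\mathcal Y\times\mathcal X$.

- (A1) $X$ has a density bounded by $M$.
- (A2) For $P_X$-almost every $x$, $f(\cdot\mid x)$ is the density of $Y\mid X=x$ and is bounded by $M$.
- (A3) The coefficients $f_k(y)=\int_{\mathcal X} f(y\mid x)e^{-2\pi i k\cdot x}dx$ satisfy $\sum_{k\in\mathbb Z^d}\langle k\rangle^{2\beta}\|f_k\|_2^2\le M$.

Condition (A3) is Sobolev smoothness of order $\beta>0$ in $x$. Its periodicity is harmless, because $X$ may be supported in a smaller cube.

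We take $M\ge M_0(p,\tau,\alpha)$, so that $\mathcal P$ contains the examples used in the lower bounds. Constants $c,C>0$ depend only on $(p,d,\beta,M,\tau,\alpha)$. They never depend on $g$.

### 2.1 Constructing the loss engine

We observe $(X_i,Z_i)$ for $i=1,\dots,n$, i.i.d., and we can evaluate $g$. The independent test input is $X_0$.

#### Step 1: Expand the tail probability

The conditional density of $Z$ is at most $M_1=2^{p-1}|\mathbb S^{p-1}|M$. Let $z_0=\min\{\tau,(1-\alpha)/(2M_1)\}$. Fix $\chi\in C_c^\infty((0,3))$ with $0\le\chi\le1$ and $\chi=1$ on $[z_0,2]$. For $j\ge1$ define
$$\rho_j(z)=\chi(z)\sin jz,\qquad m_j(x)=\mathbb E[\rho_j(Z)\mid X=x],\qquad b_j(z)=\frac{2(\cos jz-\cos 2j)}{\pi j}.$$
Parseval's identity for the sine basis of $[0,\pi]$ gives
$$S(z\mid x)=\sum_{j\ge1}b_j(z)m_j(x)\quad(z_0\le z\le2),\qquad |b_j(z)|\le 2/j. \tag{1}$$

#### Step 2: Regress each frequency

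Suppose we are given countably many features $\varphi_\iota:\mathcal X\to\mathbb C$ of modulus one and summable numbers $t_\iota>0$, such that
$$\mathcal K(x,x')=\sum_\iota t_\iota\varphi_\iota(x)\overline{\varphi_\iota(x')}$$
is real. Let $\lambda>0$ be the unique solution of
$$n\lambda=\sum_\iota\min(1,t_\iota/\lambda). \tag{2}$$
Put $\mathbf K=(\mathcal K(X_i,X_{i'}))_{0\le i,i'\le n}$ and $\mathbf H=\mathbf K(\mathbf K+(n+1)\lambda I)^{-1}$. The associated **ridge weights** are $h_i=\mathbf H_{0i}$, for $0\le i\le n$.

Set $K=n^{1/(2\beta+d)}$. For frequency $j$ we use
$$\varphi_{k,\xi}(x)=e^{2\pi ik\cdot x+i\xi\cdot g(x)},\qquad t_{k,\xi}=\langle k\rangle^{-2\beta}w_{j,\xi},\qquad w_{j,\xi}=j^{1-p}\big\langle|\xi|-j\big\rangle^{-(p+1)/\theta},$$
where $k\in\mathbb Z^d$, $|k|\le K$ and $\xi\in\mathbb Z^p$. If $s<\kappa_{\rm loss}$, then $\theta$ is a fixed number satisfying
$$\max\{0,(p-2)/p\}<\theta<\min\{1,d/(2\beta)\}.$$
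Otherwise $\theta=d/(2\beta)$.

Let $\lambda_j$ and $h_{j,i}$ be the resulting ridge parameter and weights. Our estimator is
$$\widehat S(z\mid X_0)=\sum_{j=1}^n b_j(z)\sum_{i=1}^n h_{j,i}\,\rho_j(Z_i).$$
It uses $g$ only through $g(X_0),\dots,g(X_n)$.

**Theorem 1 (Accuracy for every predictor).** For every $P\in\mathcal P$, every $g$ and $n\ge2$, there is a positive function $Q$ of $X_0,\dots,X_n$ such that
$$\mathbb E\big[(\widehat S(z\mid X_0)-S(z\mid X_0))^2\mid X_0,\dots,X_n\big]\le Q\quad\text{for all }z\in[z_0,2],$$
and
$$\mathbb EQ\le C\,n^{-2\min(s,\kappa_{\rm loss})}(\log n)^{\mathbf 1\{s=\kappa_{\rm loss}\}}.$$

For $p\le2$ we always have $s<1/2\le\kappa_{\rm loss}$, so the bound is $Cn^{-2s}$.

#### Step 3: Form a CDF and calibrate

Take independent samples $D_1,D_2$ of size $n$. Form $m=\lceil16\log n\rceil$ disjoint blocks of size $\lfloor n/m\rfloor$ from $D_1$, and compute $\widehat S$ on each block. Then proceed as follows.

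1. At each grid point $z_i=z_0+i(2-z_0)/n$, $0\le i\le n$, take the median of $1-\widehat S(z_i\mid x)$ over the blocks.
2. Clip these values to $[0,1]$, take running maxima in $i$, and set the last value to $1$.
3. Interpolate linearly, with value $0$ at $z=0$.
4. Mix with the uniform CDF on $[0,2]$, giving the latter weight $1/n$.

The result $\widetilde F(\cdot\mid x)$ is a continuous CDF, strictly increasing on $[0,2]$.

We now apply the calibration of [1] unchanged. Let $\hat t$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest value of $\widetilde F(Z_i\mid X_i)$ over $D_2$, and put $U_\alpha(x)=\widetilde F^{-1}(\hat t\mid x)$.

The **conditional coverage error** of a score $U$ is
$$\mathrm{CE}(U)=\mathbb E_X\big|S(U(X)\mid X)-\alpha\big|.$$

**Theorem 2 (Calibrated score).** Let $n\ge n_0(\alpha)$. For every law on $\mathcal X\times\mathcal Y$, we have $\mathbb P(Z\le U_\alpha(X))\ge1-\alpha$. Moreover,
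$$\sup_g\sup_{P\in\mathcal P}\mathbb E\,\mathrm{CE}(U_\alpha)\le C\,n^{-\min(s,\kappa_{\rm loss})}\log n.$$

### 2.2 Optimal flagging rules

Define
$$\mathfrak R_n^{\rm label},\ \mathfrak R_n^{\rm loss},\ \mathfrak R_n^{\rm bit}\;=\;\inf_{\widehat A}\ \sup_g\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathcal E(\widehat A).$$
In each case the rule $\widehat A$ may be randomized, knows all of $g$, and sees $X_1,\dots,X_n$. It also sees, respectively, the labels $Y_i$, the losses $Z_i$, or the bits $\mathbf 1\{Z_i>\tau\}$.

**Theorem 3 (Minimax regret).** Put $\kappa_{\rm label}=\infty$. For each $\bullet\in\{\mathrm{label},\mathrm{loss},\mathrm{bit}\}$ and $n\ge2$,
$$c\,n^{-\min(s,\kappa_\bullet)}\ \le\ \mathfrak R_n^\bullet\ \le\ C\,n^{-\min(s,\kappa_\bullet)}(\log n)^{\frac12\mathbf 1\{s=\kappa_\bullet\}}.$$
The lower bounds $cn^{-\kappa_{\rm bit}}$ and, for $p\ge3$, $cn^{-\kappa_{\rm loss}}$ each hold for one fixed $g$, with $Y$ independent of $X$. If $d\ge p$, this $g$ can be affine.

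Thus no model for the dependence of $Y$ on $X$ can remove the caps, as long as it allows independence with an arbitrary bounded label density.

Regret and coverage are directly linked. Take any score $U$ and let $A=\{x:U(x)\le\tau\}$. On $A\setminus A^\star$ we have $\alpha<S(\tau\mid x)\le S(U(x)\mid x)$. On $A^\star\setminus A$ we have $S(U(x)\mid x)\le S(\tau\mid x)\le\alpha$. Hence
$$\mathcal E(A)\le\mathrm{CE}(U),\qquad \mathbb P(Z>\tau\mid X\in A)\le\alpha+\frac{\mathrm{CE}(U)}{\mathbb P(X\in A)}, \tag{3}$$
the latter whenever $\mathbb P(X\in A)>0$.

These inequalities hold for all tolerances at once. With Theorem 2, they quantify the approximate control of large losses among accepted inputs that is anticipated in [1]. With Theorem 3, they show that Theorem 2 is optimal up to its logarithm.

**Corollary 4.** Every score $U$ built from $g$ and $2n$ pairs $(X_i,Z_i)$ satisfies
$$\sup_g\sup_{P\in\mathcal P}\mathbb E\,\mathrm{CE}(U)\ge c\,n^{-\min(s,\kappa_{\rm loss})}.$$

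Finally, access to the prediction cannot be dropped.

**Proposition 5.** If $\widehat A$ is built from $(X_i,Z_i)_{i\le n}$ without access to $g$, then for every $n$,
$$\sup_g\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\widehat A)\ge\tfrac12\min(\alpha,1-\alpha).$$
The supremum may be restricted to step functions $g$ of one coordinate.

This statement concerns uniformity in $g$. It does not contradict consistency for each fixed predictor.

## 3 Final Remarks

For scalar regression, the setting of the experiments in [1], our results support modeling the whole loss distribution. This attains the label rate at every smoothness, whereas a pass/fail classifier is limited to $n^{-1/3}$. They also suggest one change, which is to give the engine the prediction $g(x)$. With three or more outputs and a sufficiently smooth problem, the labels should be kept. When $\beta\le d/2$, all three kinds of feedback have the same rate.

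The engine uses knowledge of $\beta$ and $M$, solves $n$ ridge problems, and has not been tested empirically. We have not closed the logarithmic gaps at the transitions and in Theorem 2. The proofs use the Euclidean geometry of the loss, and other losses may have other exponents.

## References

[1] M. Barreto, M. de Castro, T. R. Ramos, D. Valle, R. Izbicki. LOCUS: A distribution-free loss-quantile score for risk-aware predictions. arXiv:2603.01971, 2026.

[2] V. Chernozhukov, K. Wüthrich, Y. Zhu. Distributional conformal prediction. *PNAS*, 2021.

[3] V. Plassier et al. Rectifying conformity scores for better conditional coverage. *ICML*, 2025.

[4] F. Laplante. A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852, 2026.

[5] A. Conrad, R. Isaev, D. Belomestny, E. Moulines, S. Samsonov. Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.

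[6] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

[7] R. Pic, C. Dombry, P. Naveau, M. Taillardat. Distributional regression and its evaluation with the CRPS: Bounds and convergence of the minimax risk. *Int. J. Forecasting*, 2023.

[8] I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

[9] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[10] T. Bai, Y. Jin. Conformal selective prediction with general risk control. arXiv:2603.24704, 2026.

[11] A. Gollakota et al. When does a predictor know its own loss? arXiv:2502.20375, 2025.

[12] I. M. Johnstone, B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, 1990.

[13] S. Hoderlein, J. Klemelä, E. Mammen. Analyzing the random coefficient model nonparametrically. *Econometric Theory*, 2010.

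[14] P. Groeneboom, J. A. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.

[15] J. W. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.

[16] V. Vovk. Competitive on-line statistics. *Int. Statist. Rev.*, 2001.

[17] K. S. Azoury, M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

[18] T. Zhang. Learning bounds for kernel regression using effective data dimensionality. *Neural Computation*, 2005.

[19] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[20] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

[21] C. D. Sogge. *Fourier Integrals in Classical Analysis*. Cambridge University Press, 1993.

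## Appendix A. Proofs of the Upper Bounds

We use the convention $\widehat R(\xi)=\int e^{-i\xi\cdot v}R(v)\,dv$.

### A.1 Preliminaries

**Lemma 1 (Ridge weights).** The weights of Step 2 satisfy $\mathbb E\sum_{i=0}^nh_i^2\le\lambda$. For every real $\phi\in L^2(P_X)$ and all coefficients with $\sum_\iota|c_\iota|^2/t_\iota<\infty$,
$$\mathbb E\Big|\sum_{i=0}^nh_i\phi(X_i)-\phi(X_0)\Big|^2\le\mathbb E\Big|\phi(X_0)-\sum_\iota c_\iota\varphi_\iota(X_0)\Big|^2+\lambda\sum_\iota\frac{|c_\iota|^2}{t_\iota}.$$

*Proof.* Let $\boldsymbol\varphi_\iota$ and $\boldsymbol\phi$ be the vectors of values at $X_0,\dots,X_n$. Since $\mathbf K\succeq t_\iota\boldsymbol\varphi_\iota\boldsymbol\varphi_\iota^*$ and $|\boldsymbol\varphi_\iota|^2=n+1$,
$$\operatorname{tr}\mathbf H=\sum_\iota t_\iota\boldsymbol\varphi_\iota^*(\mathbf K+(n+1)\lambda I)^{-1}\boldsymbol\varphi_\iota\le\sum_\iota\frac{t_\iota}{t_\iota+\lambda}\le n\lambda.$$
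By exchangeability and $0\preceq\mathbf H\preceq I$, we get $\mathbb E\sum_ih_i^2=\mathbb E\operatorname{tr}\mathbf H^2/(n+1)\le\lambda$.

By exchangeability again, the left side of the second claim equals $\mathbb E|(I-\mathbf H)\boldsymbol\phi|^2/(n+1)$. The claim follows from the formula for the value of a ridge problem:
$$|(I-\mathbf H)\boldsymbol\phi|^2\le\boldsymbol\phi^\top(I-\mathbf H)\boldsymbol\phi=\min_c\Big\{\Big|\boldsymbol\phi-\sum_\iota c_\iota\boldsymbol\varphi_\iota\Big|^2+(n+1)\lambda\sum_\iota\frac{|c_\iota|^2}{t_\iota}\Big\}.\qquad\square$$

**Expansion in the features.** Let $f^K(y\mid x)=\sum_{|k|\le K}f_k(y)e^{2\pi ik\cdot x}$ and $\vartheta_{k,\xi}=(2\pi)^{-p}\widehat{f_k}(\xi)$. Parseval's identity, (A1) and (A3) give
$$\mathbb E\|f(\cdot\mid X)-f^K(\cdot\mid X)\|_2^2\le Cn^{-2s},\qquad\sum_{k,\xi}\langle k\rangle^{2\beta}|\vartheta_{k,\xi}|^2\le M. \tag{4}$$
Let $R$ be bounded and supported in $B(0,3)$. Expanding $R$ in its Fourier series on $[-\pi,\pi)^p$, which contains every $g(x)-y$, gives
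$$\int_{\mathcal Y} R(g(x)-y)f^K(y\mid x)\,dy=\sum_{|k|\le K}\sum_{\xi\in\mathbb Z^p}\vartheta_{k,\xi}\widehat R(\xi)\,\varphi_{k,\xi}(x). \tag{5}$$

We use two standard facts [21, §1.2]. First, the Fourier transform of surface measure on $\mathbb S^{p-1}$, at a point of norm $t\ge t_0>0$, has the form $A_+(t)e^{it}+A_-(t)e^{-it}$, with $|A_\pm^{(q)}(t)|\le C_{q,t_0}t^{-(p-1)/2-q}$ for all $q\ge0$. Second,
$$|\widehat{\mathbf 1_{B(0,\tau)}}(\xi)|^2\le C\langle\xi\rangle^{-p-1}. \tag{6}$$

**Lemma 2 (Frequency localization).** The functions $R_j(v)=\rho_j(|v|)$ satisfy, for every integer $q\geq 0$,
$$|\widehat R_j(\xi)|\le C_q\,j^{-(p-1)/2}\big\langle|\xi|-j\big\rangle^{-q}.$$

*Proof.* In polar coordinates,
$$\widehat R_j(\xi)=\int_{\mathbb S^{p-1}}\int\chi(z)z^{p-1}\sin(jz)\,e^{-iz\xi\cdot\omega}\,dz\,d\omega.$$
If $|\xi|\le j/2$, then $|j\pm\xi\cdot\omega|\ge j/2$. Repeated integration by parts in $z$ gives decay faster than any power of $j$, which suffices.

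If $|\xi|>j/2$, integrate over the sphere first. This gives four integrals with phases $z(\pm j\pm|\xi|)$ and amplitudes $\chi(z)z^{p-1}A_\pm(z|\xi|)$. Every $z$-derivative of these amplitudes is $O(j^{-(p-1)/2})$. Bound the integrals directly when $\big||\xi|-j\big|\le1$, and integrate by parts $q$ times otherwise. $\square$

### A.2 Proof of Theorem 1

**Step 1: Different frequencies share one budget.** Polar coordinates and orthogonality of the sines give $\|\sum_jc_jR_j\|_2^2\le C\sum_jc_j^2$. By duality, $\sum_j|\int R_j\phi|^2\le C\|\phi\|_2^2$ for all $\phi\in L^2(\mathbb R^p)$. With (A2), these imply
$$\mathbb E\Big[\Big(\sum_jc_j\rho_j(Z)\Big)^2\,\Big|\,X\Big]\le C\sum_jc_j^2,\qquad\sum_jm_j(X)^2\le C. \tag{7}$$
Let $m_j^K$ be the function (5) with $R=R_j$, and set
$$\varepsilon_j^2=\mathbb E|m_j(X)-m_j^K(X)|^2,\qquad B_j^2=\sum_{k,\xi}\langle k\rangle^{2\beta}|\vartheta_{k,\xi}|^2\frac{|\widehat R_j(\xi)|^2}{w_{j,\xi}}.$$
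We claim that
$$\sum_j\varepsilon_j^2\le Cn^{-2s},\qquad\sum_jB_j^2\le C. \tag{8}$$
The first bound follows from the dual inequality and (4). For the second, Lemma 2 gives $|\widehat R_j(\xi)|^2/w_{j,\xi}\le C\langle|\xi|-j\rangle^{-2}$. The sum of this over $j$ is bounded uniformly in $\xi$, and (4) applies.

**Step 2: Error decomposition.** Put $\delta_j=\sum_{i=0}^nh_{j,i}m_j(X_i)-m_j(X_0)$. By (1), with $b_j=b_j(z)$,
$$\begin{aligned}\widehat S(z\mid X_0)-S(z\mid X_0)={}&\sum_{j\le n}b_j\delta_j+\sum_{i=1}^n\sum_{j\le n}b_jh_{j,i}\big(\rho_j(Z_i)-m_j(X_i)\big)\\&-\sum_{j\le n}b_jh_{j,0}m_j(X_0)-\sum_{j>n}b_jm_j(X_0).\end{aligned}$$
Given the inputs, the second term is a sum over $i$ of independent centered variables. Bound their variances by the first part of (7). Bound the last two terms by Cauchy–Schwarz and the second part of (7). This proves the conditional inequality with
$$Q=C\Big[\Big(\sum_{j\le n}\frac{|\delta_j|}{j}\Big)^2+\sum_{j\le n}\frac1{j^2}\sum_{i=0}^nh_{j,i}^2+\frac1n\Big].$$
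Lemma 1 gives $\mathbb E\delta_j^2\le\varepsilon_j^2+\lambda_jB_j^2$. By Minkowski's inequality, Cauchy–Schwarz and (8),
$$\mathbb E\Big(\sum_{j\le n}\frac{|\delta_j|}j\Big)^2\le\Big(\sum_{j\le n}\frac{\varepsilon_j+\sqrt{\lambda_j}B_j}{j}\Big)^2\le Cn^{-2s}+C\sum_{j\le n}\frac{\lambda_j}{j^2}.$$
Using the first part of Lemma 1 as well, we obtain
$$\mathbb EQ\le Cn^{-2s}+C\sum_{j\le n}\lambda_j/j^2. \tag{9}$$

**Step 3: Size of $\lambda_j$.** For an integer $q\ge0$, at most $C(j+q)^{p-1}$ lattice points satisfy $q\le\big||\xi|-j\big|<q+1$. Since $\theta<1$,
$$\sum_\xi w_{j,\xi}^\theta\le Cj^{(p-1)(1-\theta)},\qquad\sum_\xi w_{j,\xi}\le C. \tag{10}$$
Put $\gamma=(p-1)(1-\theta)/(1+\theta)$. Note that $\gamma<1$ if and only if $\theta>(p-2)/p$.

*Case $s<\kappa_{\rm loss}$.* Here $2\beta\theta<d$ and $\gamma<1$. Using $\min(1,t)\le t^\theta$ in (2) gives
$$n\lambda_j\le C\lambda_j^{-\theta}K^{d-2\beta\theta}j^{(p-1)(1-\theta)}.$$
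Since $n=K^{2\beta+d}$, this says $\lambda_j\le Cn^{-2s}j^\gamma$. Hence (9) is at most $Cn^{-2s}$.

*Case $s\ge\kappa_{\rm loss}$.* Here $p\ge3$, $\theta=d/(2\beta)<1$ and $\gamma=(p-1)(4s-1)\ge1$. Moreover, $\gamma=1$ exactly when $s=\kappa_{\rm loss}$. Because $2\beta>d$,
$$\sum_{k\in\mathbb Z^d}\min(1,t\langle k\rangle^{-2\beta})\le C\min(t,t^\theta)\qquad(t>0).$$
By (2) and (10), $n\lambda_j\le C\min\{\lambda_j^{-1},\lambda_j^{-\theta}j^{(p-1)(1-\theta)}\}$. Therefore
$$\lambda_j\le C\min\{n^{-1/2},\,n^{-2s}j^\gamma\}.$$
The two bounds cross at $J=n^{1/(2p-2)}$. Splitting the sum there gives
$$\sum_j\lambda_j/j^2\le Cn^{-1/2}J^{-1}(\log n)^{\mathbf 1\{\gamma=1\}}.$$
Finally, $n^{-1/2}J^{-1}=n^{-2\kappa_{\rm loss}}$. $\square$

### A.3 Proof of Theorem 2

Since $\widetilde F(\cdot\mid x)$ is an increasing bijection from $[0,2]$ to $[0,1]$, the event $Z\le U_\alpha(X)$ is the event $\widetilde F(Z\mid X)\le\hat t$. Marginal validity follows from exchangeability, as in [1, Theorem 1].

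**Step 1: Uniform accuracy.** Write $F=1-S$ and $\Delta(x)=\sup_{z_0\le z\le2}|\widetilde F(z\mid x)-F(z\mid x)|$. Let $\bar Q$ be the average over blocks of the variables $Q$ from Theorem 1.

Condition on all inputs, including the test input, so that the blocks are independent. At a fixed grid point, Markov's inequality shows that the expected fraction of blocks with error above $2\bar Q^{1/2}$ is at most $1/4$. By Hoeffding's inequality, the median has error above $2\bar Q^{1/2}$ with probability at most $e^{-m/8}\le n^{-2}$. Take a union bound over the $n+1$ grid points.

Clipping, taking running maxima and resetting the last value do not increase the largest grid error. Interpolation and mixing add at most $C/n$, since $F(\cdot\mid x)$ is $M_1$-Lipschitz. As $\Delta\le1$ and $s<1/2$,
$$\mathbb E\Delta(X)\le2(\mathbb E\bar Q)^{1/2}+C/n\le Cn^{-\min(s,\kappa_{\rm loss})}\log n.$$

**Step 2: Coverage before calibration.** Let $v(x,t)=F(\widetilde F^{-1}(t\mid x)\mid x)$. We claim that
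$$|v(x,1-\alpha)-(1-\alpha)|\le2\Delta(x).$$
This is immediate if $\widetilde F^{-1}(1-\alpha\mid x)\ge z_0$. Otherwise $\widetilde F(z_0\mid x)>1-\alpha$ while $F(z_0\mid x)\le(1-\alpha)/2$. Then $2\Delta(x)\ge1-\alpha$, and the left side is at most $1-\alpha$.

**Step 3: Effect of calibration.** Put $\bar v(t)=\mathbb E_Xv(X,t)$. Since $v(x,\cdot)$ is nondecreasing for every $x$,
$$\mathbb E_X|v(X,\hat t)-v(X,1-\alpha)|=|\bar v(\hat t)-\bar v(1-\alpha)|.$$
Step 2 and the triangle inequality now give
$$\mathrm{CE}(U_\alpha)\le|\bar v(\hat t)-(1-\alpha)|+4\,\mathbb E_X\Delta(X).$$
Given $D_1$, the function $\bar v$ is the continuous CDF of $\widetilde F(Z\mid X)$. Thus $\bar v(\hat t)$ is a uniform order statistic of rank $\lceil(1-\alpha)(n+1)\rceil$, and the first term has expectation at most $Cn^{-1/2}$. $\square$

### A.4 Upper bounds in Theorem 3

For any estimate $\widehat S$, the region $\{x:\widehat S(\tau\mid x)\le\alpha\}$ has regret at most $\mathbb E_X|\widehat S(\tau\mid X)-S(\tau\mid X)|$. It therefore suffices to bound mean squared errors. For losses, this is Theorem 1.

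**Labels.** Use the features $e^{2\pi ik\cdot x}$, $|k|\le K$, with $t_k=1$. Then $\lambda\le CK^d/n=Cn^{-2s}$. Estimate $S(\tau\mid X_0)$ by $\sum_{i\ge1}h_i\mathbf 1\{|Y_i-g(X_0)|>\tau\}$. Given the inputs, the variance is at most $\sum_ih_i^2$ and the bias is
$$\int_{y\in\mathcal Y:\,|y-g(X_0)|>\tau}\Big(\sum_{i=0}^nh_if(y\mid X_i)-f(y\mid X_0)\Big)dy-h_0S(\tau\mid X_0).$$
Apply Cauchy–Schwarz in $y$, and then Lemma 1 for each $y$ with $c_k=f_k(y)$. By (4) and (A3), the mean squared error is at most $Cn^{-2s}$.

**Bits.** Use the features $\varphi_{k,\xi}$, $|k|\le K$, with $t_{k,\xi}=\langle k\rangle^{-2\beta}\langle\xi\rangle^{-p-1}$. Estimate $1-S(\tau\mid X_0)$ by $\sum_{i\ge1}h_i\mathbf 1\{Z_i\le\tau\}$. Lemma 1, together with (4)–(6) for $R=\mathbf 1_{B(0,\tau)}$, bounds the mean squared error by $C(n^{-2s}+\lambda)$.

Let $\theta_1=p/(p+1)$. Then $\sum_\xi\min(1,t\langle\xi\rangle^{-p-1})\le Ct^{\theta_1}$ for all $t>0$, so
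$$n\lambda\le C\lambda^{-\theta_1}\sum_{|k|\le K}\langle k\rangle^{-2\beta\theta_1}.$$
According as $s$ is below, equal to, or above $\kappa_{\rm bit}$, the last sum is $O(K^{d-2\beta\theta_1})$, $O(\log n)$ or $O(1)$. Correspondingly, $\lambda$ is $O(n^{-2s})$, $O(n^{-2s}\log n)$ or $O(n^{-2\kappa_{\rm bit}})$. $\square$

## Appendix B. Proofs of the Lower Bounds

Throughout, $X$ is uniform. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(P_X)$, and $\|\cdot\|_1$ for the $L^1(P_X)$ norm.

### B.1 A general bound

A local change in the label density affects $S(\tau\mid x)$ along a whole sphere of predictions. Different changes therefore overlap, and the following lemma allows for this.

**Lemma 3.** For every $c_0>0$ there are $c_1,c_2>0$ with the following property. Fix $g$ and a type of feedback. Let $P_u$, $u\in[-1,1]^N$, be laws whose tail functions satisfy
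$$\alpha-S_u(\tau\mid\cdot)=Tu:=\sum_{l=1}^Nu_lT_l.$$
Partition $\mathcal X$ into $r$ cells of equal probability, and let $\Pi$ denote averaging over cells. Suppose that

1. $\|Tu\|\le\Lambda|u|$ for all $u$;
2. $\|\Pi T_l\|\ge c_0\Lambda\sqrt{r/N}$ for all $l$;
3. the Kullback–Leibler divergence of one observation under $P_u$ from one observation under $P_0$ is at most $c_1r/n$, for all $u$.

Then every rule satisfies $\sup_u\mathbb E_u\,\mathcal E(\widehat A)\ge c_2\Lambda\sqrt N$.

*Proof.* Put $V=\Lambda\sqrt N$. Let $\Gamma$ be the random function taking independent standard Gaussian values $\gamma_1,\dots,\gamma_r$ on the cells. Then $(T_l,\Gamma)$ is a centered Gaussian with standard deviation $\|\Pi T_l\|/\sqrt r\ge\mu:=c_0\Lambda/\sqrt N$. Define a prior by
$$u_l=\tanh\big((T_l,\Gamma)/\mu\big).$$

*The signal is large.* With $c_3=c_0\,\mathbb E[\gamma_1\tanh\gamma_1]$,
$$\mathbb E(Tu,\Gamma)=\sum_l\mathbb E[u_l(T_l,\Gamma)]\ge N\mu\,\mathbb E[\gamma_1\tanh\gamma_1]=c_3V.$$
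For $L>0$ we have $|\Gamma|\le L+\Gamma^2/L$. Also $\|Tu\|\le V$ and $\mathbb E\|\Gamma^2\|\le\sqrt3$. Hence
$$c_3V\le L\,\mathbb E\|Tu\|_1+\sqrt3\,V/L.$$
Taking $L=2\sqrt3/c_3$ gives $\mathbb E\|Tu\|_1\ge c_4V$, where $c_4=c_3^2/(4\sqrt3)$.

*No rule is well correlated with it.* Fix $\phi:\mathcal X\to\{-1,1\}$. The map $\gamma\mapsto(Tu,\phi)$ is odd, and it is Lipschitz with constant
$$\sigma=\frac{\Lambda^2}{\mu\sqrt r}=\frac{V}{c_0\sqrt r}.$$
Gaussian concentration gives $\mathbb Ee^{t(Tu,\phi)}\le e^{t^2\sigma^2/2}$.

By condition 3, the mutual information between $\gamma$ and the data, including any independent randomization, is at most $c_1r$. Let $\hat\phi=2\cdot\mathbf 1_{\widehat A}-1$. The Donsker–Varadhan inequality, applied to the joint law and the product of its marginals, gives
$$t\,\mathbb E(Tu,\hat\phi)\le c_1r+t^2\sigma^2/2\qquad(t>0).$$
Thus $\mathbb E(Tu,\hat\phi)\le\sqrt{2c_1}\,V/c_0$, which is at most $c_4V/2$ for small $c_1$.

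Since $\mathcal E(\widehat A)=\frac12\big(\|Tu\|_1-(Tu,\hat\phi)\big)$, the lemma holds with $c_2=c_4/4$. $\square$

### B.2 Lower bounds in Theorem 3

Let $\delta_0=\frac12\min(\tau,1-\tau)$. Choose a density $f^\circ$ on $\mathcal Y$ that takes a positive constant value on each of
$$\{|y|<\tau-\delta_0\},\qquad\{\big||y|-\tau\big|\le\delta_0\},\qquad\{|y|>\tau+\delta_0\},$$
and gives mass $1-\alpha$ to $B(0,\tau)$. For $|a|\le\delta_0$, the balls $B(a,\tau)$ and $B(0,\tau)$ have equal volume and differ only within the middle shell. Therefore
$$\int_{B(a,\tau)}f^\circ=1-\alpha\qquad(|a|\le\delta_0). \tag{11}$$
Below, $\Omega$ is a large integer. The constant $\epsilon>0$ is small enough that all perturbed laws lie in $\mathcal P$. No constant depends on $\Omega$.

**Step 1: The bound $n^{-s}$.** It suffices to treat labels, since they determine the other kinds of feedback. Take $g\equiv0$. Choose $\psi_*\in C_c^\infty((0,1)^d)$ with integral one, and a bounded $W$ on $\mathcal Y$ with $\int W=0$ and $\int_{B(0,\tau)}W=1$. Put
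$$T_l(x)=\epsilon\,\Omega^{-\beta}\psi_*(\Omega x-l),\quad l\in\{0,\dots,\Omega-1\}^d,\qquad f_u(y\mid x)=f^\circ(y)+W(y)\,Tu(x).$$
For integer $q\ge0$, the Sobolev norm of $Tu$ of order $q$ is $O(\epsilon\Omega^{q-\beta})$. Interpolation between $q=0$ and $q=\lceil\beta\rceil$ gives (A3).

Use the $r=N=\Omega^d$ grid cubes as cells. Conditions 1 and 2 of Lemma 3 hold with $\Lambda\asymp\Omega^{-\beta-d/2}$. The KL divergence is at most the $\chi^2$ divergence, which is $O(\Omega^{-2\beta})$. So condition 3 holds when $\Omega$ is a large multiple of $n^{1/(2\beta+d)}$. The regret is at least $c\Omega^{-\beta}\ge cn^{-s}$.

**Step 2: Common construction for the two caps.** Now $Y$ is independent of $X$, so (A3) reduces to an $L^2$ bound.

Let $q=p$ for bits and $q=p-1$ for losses. Let $\nu$ be uniform on $\mathcal C=[-\delta,\delta]^q\times\{0\}^{p-q}$, for a small constant $\delta$. Fix a Borel $g$ with $g(X)\sim\nu$; it can be affine if $d\ge q$. We regard functions of $a=g(x)$ as elements of $L^2(\nu)$.

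Choose a real $\psi_0\in C_c^\infty(B(0,1/2))$ such that $\psi=\partial_p^{\,p}\psi_0$ satisfies $\int_{w_p\le0}\psi(w)\,dw=1$. Given a point $v_0$ and a constant $\delta'$ much smaller than $\delta$, let $v_1,\dots,v_N$ be the points of $\Omega^{-1}\mathbb Z^p$ within distance $\delta'$ of $v_0$. Thus $N\asymp\Omega^p$. Define
$$\Psi_u(v)=\sum_lu_l\,\psi(\Omega(v-v_l)).$$
The summands have disjoint supports, $\int\Psi_u=0$, and $|\Psi_u|\le C$ for $u\in[-1,1]^N$. Moreover,
$$\int|\widehat\Psi_u(\xi)|^2|\xi|^{-2t}\,d\xi\le C\,\Omega^{-2t-p}|u|^2\qquad(0\le t\le p). \tag{12}$$
On $|\xi|>\Omega$, this follows from Plancherel's identity. On $|\xi|\le\Omega$, first use $|\widehat\Psi_u|\le(|\xi|/\Omega)^p|\widehat{\Psi^0_u}|$, where $\Psi_u^0$ is the same sum built from $\psi_0$.

In both applications, each $v_l$ corresponds to a point $y_l$ within $C\delta'$ of a point $y_0$. Here $|y_0|=\tau$, and $y_{0,i}\ge\tau/\sqrt2$ for some $i\le q$. Put $\zeta_l(a)=\tau^2-|y_l-a|^2$. We will check that, for a small constant $c'$,
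$$T_l(a)\ge\tfrac12\epsilon\,\Omega^{-p}\quad\text{whenever }a\in\mathcal C\text{ and }|\zeta_l(a)|\le c'/\Omega. \tag{13}$$

We first record what (13) implies. On $\mathcal C$ we have $|\nabla\zeta_l|\le4$ and $\partial_i\zeta_l\ge\tau$, and also $|\zeta_l(0)|\le\tau\delta/4$. Hence every line in $\mathcal C$ in direction $i$ that passes within $\tau\delta/16$ of the origin contains a zero of $\zeta_l$ with $|a_i|\le\delta/2$. It follows that
$$\nu\{|\zeta_l|\le c'/(2\Omega)\}\ge c/\Omega.$$
Cut $\mathcal C$ into $r\asymp\Omega^q$ equal cubes of diameter at most $c'/(8\Omega)$, and use their preimages under $g$ as cells. The bound (13) holds throughout each cube that meets the set just displayed. Therefore
$$\|\Pi T_l\|\ge c\,\Omega^{-p-1/2}. \tag{14}$$

**Step 3: Bits.** Take $y_0=v_0=\tau e_p$, $y_l=v_l$ and $f_u=f^\circ+\epsilon\Psi_u$. By (11), $Tu=\epsilon\,\Psi_u*\mathbf 1_{B(0,\tau)}$. Plancherel's identity, (6) and (12) give condition 1 with $\Lambda=C\Omega^{-p-1/2}$.

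Substituting $y=y_l+w/\Omega$ gives
$$T_l(a)=\epsilon\,\Omega^{-p}\int\psi(w)\,\mathbf 1\big\{2(y_l-a)\cdot w+|w|^2/\Omega\le\Omega\zeta_l(a)\big\}\,dw.$$
Suppose $|\zeta_l(a)|\le c'/\Omega$. Within the support of $\psi$, the region of integration then differs from $\{w_p\le0\}$ by a set of volume $O(\delta+c'+1/\Omega)$. This proves (13) for small $\delta,c'$ and large $\Omega$. Since $r\asymp N$, (14) gives condition 2.

Under $P_0$ the bit is Bernoulli$(\alpha)$ at every input. So the KL divergence is at most
$$\frac{\|Tu\|^2}{\alpha(1-\alpha)}\le C\Omega^{-p-1}.$$
Condition 3 holds when $\Omega$ is a large multiple of $n^{1/(2p+1)}$. The regret is at least $c\Lambda\sqrt N\ge c\,\Omega^{-(p+1)/2}\ge cn^{-\kappa_{\rm bit}}$.

**Step 4: Losses.** For $p\le2$, Step 1 suffices, so let $p\ge3$. Write $y=(y',y_p)$ and identify $a\in\mathcal C$ with its first $p-1$ coordinates.

The map $\Phi(y)=(y',|y|^2)$ is a diffeomorphism of $\{y_p>0\}$ onto its image, with Jacobian $2y_p$. It turns spheres centered on $\mathcal C$ into hyperplanes, because for $v=\Phi(y)$,
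$$|y-a|^2-|a|^2=v_p-2a\cdot v'.$$
Take $y_0=\tau(e_1+e_p)/\sqrt2$, $v_0=\Phi(y_0)$, $y_l=\Phi^{-1}(v_l)$, and
$$f_u(y)=f^\circ(y)+2\epsilon\,\max(y_p,0)\,\Psi_u(\Phi(y)).$$
Given $X$ with $g(X)=a$, observing $Z$ is equivalent to observing $Z^2-|a|^2$. The density of this statistic under $P_u$ equals its density under $P_0$ plus $\epsilon G_u(a,\cdot)$, where
$$G_u(a,t)=\int\Psi_u(v',t+2a\cdot v')\,dv'.$$
Put $\bar G_u(a,t)=\int_{-\infty}^tG_u(a,t')\,dt'$. This has compact support in $t$, since $\int\Psi_u=0$. By (11),
$$Tu(a)=\epsilon\,\bar G_u(a,\tau^2-|a|^2).$$

The Fourier transform of $G_u(a,\cdot)$ at $\omega$ is $\widehat\Psi_u(-2\omega a,\omega)$. The substitution $\xi=(-2\omega a,\omega)$ has Jacobian $(2|\omega|)^{p-1}$, and $|\omega|\asymp|\xi|$ for $a\in\mathcal C$. Plancherel's identity and (12), with $2t=p-1$ and $2t=p+1$, therefore give
$$\iint G_u^2\,dt\,d\nu\le C\Omega^{1-2p}|u|^2,\qquad\iint\bar G_u^2\,dt\,d\nu\le C\Omega^{-1-2p}|u|^2. \tag{15}$$
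We now verify the three conditions of Lemma 3.

*Condition 1.* For each $a$,
$$\sup_t\bar G_u(a,t)^2\le2\Big(\int\bar G_u^2\,dt\Big)^{1/2}\Big(\int G_u^2\,dt\Big)^{1/2}.$$
Cauchy–Schwarz in $a$ and (15) show that we may take $\Lambda=C\Omega^{-p}$.

*Condition 2.* Substituting $v=v_l+w/\Omega$ gives
$$T_l(a)=\epsilon\,\Omega^{-p}\int\psi(w)\,\mathbf 1\{w_p-2a\cdot w'\le\Omega\zeta_l(a)\}\,dw.$$
So (13) holds as in Step 3. Since $\Lambda\sqrt{r/N}\asymp\Omega^{-p-1/2}$, (14) is the required bound.

*Condition 3.* For small $\delta$ and large $\Omega$, every sphere centered on $\mathcal C$ that meets the support of $f_u-f^\circ$ lies in the middle shell. Hence the density of $Z^2-|a|^2$ under $P_0$ is at least a positive constant on the support of $G_u(a,\cdot)$. By (15), the $\chi^2$ divergence, and so the KL divergence, is at most $C\Omega^{1-2p}N\le C\Omega^{1-p}$. Since $r\asymp\Omega^{p-1}$, the condition holds when $\Omega$ is a large multiple of $n^{1/(2p-2)}$.

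Lemma 3 now bounds the regret below by $c\Lambda\sqrt N\ge c\,\Omega^{-p/2}\ge cn^{-\kappa_{\rm loss}}$. $\square$

### B.3 Proof of Proposition 5

Let $Y$ be uniform on $B(0,\delta_0)$ and independent of $X$. Cut $\mathcal X$ into $L$ equal slabs along the first coordinate. On each slab, independently, let $g$ equal $0$ or $e_1$ with equal probabilities. Then $S(\tau\mid x)$ equals $0$ in the first case and $1$ in the second.

With probability at least $1-n/L$, the test input lies in a slab with no observation. The value of $g$ there is independent of everything the rule sees. Accepting then has conditional expected regret $(1-\alpha)/2$, and flagging has conditional expected regret $\alpha/2$. Letting $L\to\infty$ completes the proof. $\square$
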